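# Steering Probabilistic Beliefs with Common Soft Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what a sequence of soft evidence can do to agents who hold different priors, receive the same evidence, and revise by Jeffrey's rule. Conditioning and virtual evidence never increase the Chan–Darwiche distance between two agents, and neither does Jeffrey's rule on three worlds. We show that on four or more worlds, common evidence can take any finite number of agents exactly to individually prescribed beliefs. The only restrictions are those imposed by the first and the last piece of evidence. For $m$ agents, $N$ worlds, and beliefs that are positive and separated at $b$ bits of precision, $O(mN+b)$ pieces of binary evidence suffice, and this order is optimal. If the evidence may only state that an event is as likely as not, the distance at most doubles on four worlds, while an approximate form of steering is possible on five. We apply these results to sensitivity analysis in belief networks.

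*Key words:* probabilistic reasoning, belief revision, Jeffrey's rule, disagreement

## 1 Introduction

We study the following question. Several agents hold different beliefs over the same worlds. A source announces a sequence of soft evidence, each piece stating new probabilities for some events, and every agent accommodates every piece by Jeffrey's rule [11]. Given priors $P_1,\dots,P_m$ and targets $Q_1,\dots,Q_m$, when is there a single sequence that takes each $P_a$ to its own $Q_a$?

The question comes from combining the two applications of the distance measure of Chan and Darwiche [5]. They use it to bound the effect of an error in a belief network, and also to bound the effect of soft evidence on one agent. The first bound remains valid after any amount of hard or virtual evidence, because such evidence cannot increase the distance between two distributions. One might expect a similar guarantee from Jeffrey's rule, which forces the agents to agree on the events that the evidence mentions.

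Our main theorem shows that almost nothing is guaranteed. Two conditions are clearly necessary: the targets must agree on the last piece of evidence, and agents whom the first piece makes identical must have the same target. On four or more worlds these conditions are also sufficient. We determine, up to a constant factor, how many pieces of binary evidence are needed. We then show that the phenomenon does not depend on announcing extreme probabilities, and that it cannot extend to arbitrary infinite groups of agents.

As an application, we consider two belief networks that differ by a local change of small size $d$. We show that $\Theta(\log(1/d))$ pieces of soft evidence on one variable can make them give opposite answers to a query.

Appendix A contains the proofs.

## 2 Distance under common evidence

We fix a set of $N$ worlds, and assume that every distribution gives each world a positive probability. An event is *proper* if neither it nor its complement is empty.

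**Definition 2.1** [5] *The distance between distributions $P$ and $P'$ is*

$$D(P,P')=\ln\max_w\frac{P'(w)}{P(w)}-\ln\min_w\frac{P'(w)}{P(w)}.$$

This is also known as Hilbert's projective metric [3]. It equals the largest difference between the log–odds that $P$ and $P'$ assign to a conditional query [5].

**Definition 2.2** *A piece of evidence is a partition $\gamma_1,\dots,\gamma_k$ of the worlds into $k\ge2$ nonempty events, together with positive numbers $q_1,\dots,q_k$ that sum to 1. Jeffrey's rule revises $P$ to the distribution that gives each $w\in\gamma_i$ the probability $q_iP(w\mid\gamma_i)$. The evidence is binary if $k=2$. We write $[\gamma:\kappa]$ for the binary evidence that sets the odds of $\gamma$ to $\kappa$.*

Our first result limits the speed at which common evidence can separate two agents.

**Theorem 2.1** *Let two distributions at distance $d$ be revised by the same $t$ pieces of evidence. Their new distance is at most $2^td$, and it can be arbitrarily close to $2^td$ when $N=2t+2$. If $N\le3$, their new distance is at most $d$.*

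**Example 2.1** *The distributions $P=(9,1,1,9)/20$ and $P'=(9,2,1,18)/30$ are at distance $\ln2=.693$. Suppose both agents learn that the first two worlds have total probability $1/2$. Then $P$ does not change, and $P'$ becomes $(9/22,\,2/22,\,1/38,\,18/38)$. The distance is now $\ln(38/11)=1.240$.*

The examples that approach $2^td$ use new worlds for each doubling. They leave open what a long sequence can do on a fixed set of worlds, which is the subject of Section 4.

## 3 Comparisons with existing results

Conditioning restricts the ratio $P'(w)/P(w)$ to fewer worlds and rescales it, so it cannot increase $D$. Pearl's method of virtual evidence [12] only rescales the ratio, so it preserves $D$. These facts underlie the invariance of density ratio classes in robust Bayesian analysis [15]. Conditioning can increase the total variation distance [14], but only within the limits set by $D$.

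Virtual evidence also leaves no room for steering agents separately, since the posterior of one agent determines those of all the others. This relation is the basis of persuasion with heterogeneous priors [2]. For one agent, Jeffrey's rule and Pearl's method can be translated into each other [6]. The translation depends on the prior, which is why the two methods differ for a group.

Successive applications of Jeffrey's rule were studied by Diaconis and Zabell [7]. Huttegger [10], and Stewart and Nielsen [13], extend the merging theorem of Blackwell and Dubins [4] to this rule, for increasingly fine partitions and under further hypotheses. With such partitions each piece of evidence overrides the earlier ones, so Theorem 2.1 bounds the distance by $2d$ at all times. Convergence in $D$ is also known when fixed row and column marginals are fitted alternately to a positive table [8]. We know of no earlier description of the beliefs that a group can reach under unrestricted sequences.

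Steering finitely many points by one control has been studied for differential equations [1] and for narrow neural networks [9]. Our Lemma A.3 adapts the max–min strings of Hanin and Sellke [9], and the passage from approximate to exact control by a fixed point theorem is a standard device. Those settings supply flows or arbitrary affine maps as basic operations. Here every basic operation is a projection that erases information, and arithmetic must first be built out of such projections.

## 4 Steering a group of agents

**Definition 4.1** *Priors $P_1,\dots,P_m$ can be steered to targets $Q_1,\dots,Q_m$ if there is a nonempty finite sequence of evidence that revises $P_a$ to $Q_a$ for every $a$.*

**Theorem 4.1** *Let $N\ge4$. Priors $P_1,\dots,P_m$ can be steered to targets $Q_1,\dots,Q_m$ if and only if both of the following hold:*

1. *Some proper event $\beta$ has the same probability under all the targets.*
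2. *For some proper event $\alpha$, we have $Q_a=Q_{a'}$ whenever $P_a(\cdot\mid\alpha)=P_{a'}(\cdot\mid\alpha)$ and $P_a(\cdot\mid\overline\alpha)=P_{a'}(\cdot\mid\overline\alpha)$.*

*When they hold, binary evidence suffices.*

The second condition is mild. If two distinct priors agree given $\alpha$ and given $\overline\alpha$, their ratio takes exactly two values, and so determines the partition $\{\alpha,\overline\alpha\}$. The condition therefore holds for all distinct priors when $\binom m2<2^{N-1}-1$, and in particular when $m\le4$. It holds for almost all priors whatever the value of $m$. By Theorem 2.1, the requirement $N\ge4$ cannot be lowered.

The proof uses the weights of unlikely worlds as the registers of a small machine. Every agent runs the same program, with the agent's own prior as input.

**Example 4.1** *Let $\varepsilon$ be small, and let an agent give worlds $w_0,w_1,w_2,w_*$ the unnormalized weights in the first row below. Each later row shows the weights after one more piece of evidence, up to factors $1+O(\varepsilon)$.*

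| Evidence | $w_0$ | $w_1$ | $w_2$ | $w_*$ |
|---|---|---|---|---|
| none | $1$ | $\varepsilon y_1$ | $\varepsilon y_2$ | arbitrary |
| $[\{w_*\}:1]$ | $1$ | $\varepsilon y_1$ | $\varepsilon y_2$ | $1$ |
| $[\{w_*,w_2\}:\varepsilon^{-2}]$ | $1$ | $\varepsilon y_1$ | $\varepsilon^{-1}y_2$ | $\varepsilon^{-2}$ |
| $[\{w_*,w_1\}:\varepsilon^{-1}]$ | $1$ | $\varepsilon y_1y_2$ | $\varepsilon^{-1}y_2$ | $\varepsilon^{-2}y_2$ |
| $[\{w_2\}:\varepsilon^{3}]$ | $1$ | $\varepsilon y_1y_2$ | $\varepsilon y_2$ | $\varepsilon^{-2}y_2$ |

*The evidence does not depend on $y_1$ or $y_2$, yet it makes the agent multiply $y_1$ by $y_2$ while retaining $y_2$. By alternating the roles of $w_1$ and $w_2$, we can make differences between agents in $(\ln y_1,\ln y_2)$ grow like the Fibonacci numbers.*

### 4.1 The amount of evidence needed

The sequences can be taken to be short. The constant in the next theorem is absolute.

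**Theorem 4.2** *Let $N\ge4$, and let the targets agree on the probability of a proper event. Suppose that:*

- *every prior and every target gives each world probability at least $2^{-b}$;*
- *the targets are pairwise at distance at least $2^{-b}$;*
- *for some proper event $\alpha$, the priors are pairwise at distance at least $2^{-b}$ after revision by $[\alpha:1]$.*

*Then $O(mN+b)$ pieces of binary evidence steer the priors exactly to the targets.*

Both terms of this bound are needed.

**Theorem 4.3** *Fix the priors and a proper event $\beta$. Almost every tuple of targets that agree on the probability of $\beta$ is unreachable with fewer than $m(N-2)+1$ pieces of binary evidence. Moreover, if $P_a\ne P_{a'}$ and $Q_a\ne Q_{a'}$, every steering sequence has length at least*

$$\log_2\frac{D(Q_a,Q_{a'})}{D(P_a,P_{a'})}.$$

The second bound equals $b$ for priors at distance $2^{-b}$ and targets at distance 1. For comparison, a source that could address the agents privately would in general need $N-1$ binary pieces for each of them. Having to speak in public costs only a constant factor and an additive $O(b)$.

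### 4.2 Evidence at even odds

The odds used in Theorems 4.1 and 4.2 can be extreme, and Theorem 4.2 counts pieces of evidence, not their digits. We now allow only *even–odds evidence*, of the form $[\gamma:1]$. The threshold then moves from four worlds to five.

**Theorem 4.4** *If $N=4$, no sequence of even–odds evidence more than doubles the distance between two distributions. If $N\ge5$, such evidence can drive any two distinct distributions arbitrarily far apart.*

*More generally, let $N\ge5$ and let $w$ be a world. Suppose that $P_1(\cdot\mid\overline w),\dots,P_m(\cdot\mid\overline w)$ can be steered to distributions $Q_1,\dots,Q_m$ on the other $N-1$ worlds. Then for every $\eta>0$, some sequence of even–odds evidence brings the belief of each agent $a$, conditioned on $\overline w$, within distance $\eta$ of $Q_a$.*

### 4.3 Infinitely many agents

Although Jeffrey's rule can expand distances, it contracts volumes. A distribution that gives a proper event $\gamma$ a specified probability is determined by $N-2$ numbers, which we call its *$\gamma$–coordinates*. To define them, choose a reference world in $\gamma$ and one in $\overline\gamma$. For every other world, take the logarithm of the ratio of its probability to that of the reference world on its side.

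**Theorem 4.5** *Let $\alpha$ and $\beta$ be proper events, and apply $[\beta:\kappa]$ to the distributions that give $\alpha$ a fixed probability. As a map from $\alpha$–coordinates to $\beta$–coordinates, this revision has at $P$ the absolute Jacobian determinant*

$$\bigl|P(\beta\mid\alpha)-P(\beta\mid\overline\alpha)\bigr|.$$

Hence, after the first piece, binary evidence never maps a set of beliefs onto a set of larger volume, and Theorem 4.1 fails for a continuum of agents. This also explains the threshold of four worlds. On three worlds the volume is a length. On four it is an area, so one direction can expand while the other contracts.

## 5 Applications to sensitivity analysis

Suppose that one conditional distribution in a belief network is changed by a finite distance $d$. Chan and Darwiche [5] show that the log–odds of every query then change by at most $d$. As noted in Section 3, this remains true after hard or virtual evidence. After $t$ applications of Jeffrey's rule, Theorem 2.1 gives the weaker bound $2^td$. An exponential loss is unavoidable, even when all the evidence concerns one variable.

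**Corollary 5.1** *Let $X$ be a variable with four values in two belief networks. Suppose that its two marginal distributions have all entries at least $2^{-b}$, and are at distance at least $2^{-b}$. Let $x$ be a value of $X$, and let $p,p'\in[2^{-b},1-2^{-b}]$. There is a sequence of $O(b)$ pieces of binary evidence about $X$ after which the first network gives $x$ probability $p$, and the second gives it probability $p'$.*

**Example 5.1** *Let $X$ be a root with four equally likely values, and perturb its table by a small distance $d$. Then $\Theta(\log(1/d))$ pieces of evidence are necessary and sufficient to make the original network answer $.01$, and the perturbed network $.99$, to the query $X=x$.*

Checking that each piece of evidence is weak gives no protection. In [5], the strength of evidence is the distance by which it moves a belief. We can replace any $[\gamma:\kappa]$ by a run of pieces on $\gamma$ whose odds start at the current value in the original network and move to $\kappa$ in small steps. Only the last piece of the run affects the outcome. The two networks therefore end as before, although every piece is arbitrarily weak from the viewpoint of the original network.

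## 6 Conclusion

We characterized the beliefs to which common soft evidence can lead a finite group of agents on four or more worlds, and found the order of the number of binary pieces required. Disagreement can be amplified without bound from four worlds on, or from five if the evidence is at even odds. Sensitivity guarantees that hold under hard and virtual evidence can therefore degrade exponentially under Jeffrey's rule. We have not determined how long the even–odds sequences must be, or which restricted families of events are enough for steering.

## A Proofs

**Proof of Theorem 2.1** Let $r(w)=P'(w)/P(w)$. After one piece of evidence, the ratio at $w\in\gamma_i$ is $r(w)/r_i$, where $r_i=P'(\gamma_i)/P(\gamma_i)$ is a weighted average of $r$ over $\gamma_i$. The new ratio thus lies in $[e^{-d},e^d]$, so the distance at most doubles.

If $N\le3$, at most one cell contains more than one world. The new ratio is 1 outside this cell, and 1 lies between its extreme values inside the cell. Hence the distance does not increase.

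For tightness, start with two worlds and two priors at distance $d>0$, and use induction on $t$. Suppose that after $t$ pieces the ratio $r$ is largest at $u$ and smallest at $v$. In both priors, split $u$ into $u_1,u_2$ in proportions $1-\eta,\eta$, and split $v$ into $v_1,v_2$ in proportions $\eta,1-\eta$. Keep the two parts of each world together in the first $t$ partitions, so that no ratio changes.

Now add evidence with cells $\{u_1,v_1\}$, $\{u_2,v_2\}$, and the remaining worlds if there are any. As $\eta\to0$, the new ratios at $v_1$ and $u_2$ tend to $r(v)/r(u)$ and $r(u)/r(v)$. The distance therefore doubles in the limit. $\square$

**Proof of Theorem 4.1** Let $n=N-2\ge2$, and name the worlds $w_0,w_1,\dots,w_n,w_*$. We write $\|\cdot\|$ for the maximum norm, and define two vectors in $\mathbb R^n$:

$$\mathrm{in}(P)=\bigl(\ln P(w_i\mid\overline{w_*})\bigr)_{i=1}^n,\qquad \mathrm{out}(P)=\Bigl(\ln\frac{P(w_i)}{P(w_0)}\Bigr)_{i=1}^n.$$

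Each of them determines $P(\cdot\mid\overline{w_*})$.

A *program* acts on registers $z\in\mathbb R^n$. It is a finite list of instructions of the following kinds, where $i\ne j$ and $c$ is a real constant:

- (I1) $z_i\leftarrow c$;
- (I2) $z_i\leftarrow z_i+z_j$;
- (I3) $z_i\leftarrow z_i-z_j$;
- (I4) $z_i\leftarrow\operatorname{smax}(z_i,c)$, where $\operatorname{smax}(x,y)=\ln(e^x+e^y)$;
- (I5) $z_i\leftarrow\operatorname{smin}(z_i,c)$, where $\operatorname{smin}(x,y)=-\ln(e^{-x}+e^{-y})$.

We need four lemmas. The first shows that evidence can run any program.

**Lemma A.1** *Fix a list of $L$ instructions, and let $F_{\mathbf c}$ be the map it computes when its vector of constants is $\mathbf c$. For each $\varepsilon>0$ there is a sequence of at most $5L+4$ pieces of binary evidence, with fixed events and with odds continuous in $\mathbf c$, such that for every $P$ the revised distribution $P_{\mathbf c,\varepsilon}$ satisfies*

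$$\mathrm{out}(P_{\mathbf c,\varepsilon})\to F_{\mathbf c}(\mathrm{in}(P))\quad\text{as }\varepsilon\to0,$$

*uniformly for $\mathbf c$ in any compact set.*

*Proof.* We use weights $W_0=1,W_1,\dots,W_n,W_*$ proportional to the current probabilities, and denote events by the indices of their worlds. None of our events contains $w_0$. So $[\gamma:\kappa]$ multiplies the weights in $\gamma$ by $\kappa W(\overline\gamma)/W(\gamma)$, and leaves the others unchanged.

Write $\approx$ for equality up to a factor $1+O(\varepsilon)$, uniformly for $\mathbf c$ in a compact set. This relation is preserved by sums, products and quotients of positive quantities. Between instructions we maintain

$$W_i\approx\varepsilon y_i,\quad\text{where } y_i=e^{z_i},\qquad i=1,\dots,n.$$

To load the input, let $Z=1+\sum_{i=1}^nW_i$. The evidence $[*:\varepsilon^{-1}]$ gives $W_*=Z/\varepsilon$. Then $[*,1,\dots,n:1]$ multiplies each $W_i$ by a factor $\approx\varepsilon/Z$. This gives $W_i\approx\varepsilon P(w_i\mid\overline{w_*})$, as required.

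Every instruction begins with $[*:1]$, which gives $W_*\approx1$. With $C=e^c$, it continues as follows.

- (I1) The evidence $[i:C\varepsilon/2]$ gives $W_i\approx\varepsilon C$.
- (I2) First $[*,j:\varepsilon^{-2}]$ gives $W_*\approx\varepsilon^{-2}$ and $W_j\approx y_j/\varepsilon$. Next $[*,i:\varepsilon^{-1}]$ gives $W_*\approx y_j\varepsilon^{-2}$ and $W_i\approx\varepsilon y_iy_j$. Finally $[j:\varepsilon^3]$ gives $W_j\approx\varepsilon y_j$.
- (I3) First $[*,j:\varepsilon^{-2}]$ gives $W_j\approx y_j/\varepsilon$, and $[*:1]$ gives $W_*\approx y_j/\varepsilon$. Next $[j:\varepsilon^2]$ gives $W_j\approx\varepsilon y_j$. Finally $[*,i:\varepsilon^{-1}]$ gives $W_i\approx\varepsilon y_i/y_j$.
- (I4) First $[*,i:(C\varepsilon)^{-1}]$ gives $W_i\approx y_i/C$. Next $[*:\varepsilon^{-1}]$ gives $W_*\approx(1+y_i/C)/\varepsilon$. Finally $[i:C\varepsilon^2]$ gives $W_i\approx\varepsilon(y_i+C)$.
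- (I5) Proceed as in (I4), but replace the last piece by $[*,i:C]$. This gives $W_i\approx\varepsilon y_i/(1+y_i/C)=\varepsilon/(y_i^{-1}+C^{-1})$.

After the last instruction, apply $[*:1]$ and then $[*,1,\dots,n:\varepsilon^{-1}]$. This gives $W_i\approx y_i$ for all $i$. $\square$

The second lemma spreads a finite set of points along one register.

**Lemma A.2** *Let $x^1,\dots,x^m\in\mathbb R^n$ and $\Lambda\ge1$. There is a program of $O(n\log 2m+\log\Lambda)$ instructions (I2) whose linear map $S$ satisfies, for every difference $\Delta=x^a-x^{a'}$,*

$$|(S\Delta)_1|\ge\Lambda\|\Delta\|,\qquad |(S\Delta)_1|\ge2|(S\Delta)_i|\quad(i\ne1).$$

*The map $S^{-1}$ is computed by equally many instructions (I3). Any register may take the role of register 1.*

*Proof.* We follow one difference for each unordered pair of points, writing $\Delta$ for its initial value and $g$ for its current value. Let $k=\lceil2\log_2m\rceil$. We run one phase for each $j=2,\dots,n$ in turn.

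In phase $j$, call $g$ *mixed* if $g_1g_j<0$. Neither $z_1\leftarrow z_1+z_j$ nor $z_j\leftarrow z_j+z_1$ makes an unmixed difference mixed. A mixed difference is unmixed by the first instruction if $|g_j|\ge|g_1|$, and by the second otherwise. So one of the two removes at least half of the mixed differences, and after $k$ such choices none remains. End the phase with $z_1\leftarrow z_1+z_j$.

Each addition changes $\max(|g_1|,|g_j|)$ by a factor between $1/2$ and 2, and the last one makes $|g_1|$ at least the preceding value of this maximum. After all the phases we therefore have

$$|g_1|\ge2^{-kn}\|\Delta\|,\qquad \|g\|\le2^{(k+1)n}\|\Delta\|,\qquad g_1g_n\ge0.$$

Now repeat the pair $z_n\leftarrow z_n+z_1$, $z_1\leftarrow z_1+z_n$ a total of $(2k+1)n+1+\lceil\log_2\Lambda\rceil$ times. Each repetition at least doubles $|g_1|$, and leaves $|g_1|\ge|g_n|$. Thus $|g_1|\ge2\Lambda\,2^{(k+1)n}\|\Delta\|$, while $g_2,\dots,g_{n-1}$ are unchanged. One more $z_1\leftarrow z_1+z_n$ ensures $|g_1|\ge2|g_n|$. $\square$

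The third lemma writes a table of values into one register, using another register as the key.

**Lemma A.3** *Let $i\ne j$ and $G>0$. Let keys $\theta_1<\dots<\theta_m$ and values $v_1,\dots,v_m$ satisfy*

$$|\theta_a-\theta_{a'}|\ge|v_a-v_{a'}|+G\qquad(a\ne a').$$

*There is a program of at most $3m$ instructions, changing only register $i$, whose output satisfies $|z_i-v_a|\le\eta+me^{-G}$ whenever its input satisfies $|z_j-\theta_a|\le\eta$. Only its constants depend on the keys and values, and they do so continuously.*

*Proof.* Define the lines $\ell_r(x)=v_r+(-1)^r(x-\theta_r)$. Stage 1 sets $z_i\leftarrow\ell_1(z_j)$, using (I1) and (I3). For $r=2,\dots,m$, stage $r$ sets

$$z_i\leftarrow\operatorname{smax}(z_i,\ell_r(z_j))\ \text{ if $r$ is even},\qquad z_i\leftarrow\operatorname{smin}(z_i,\ell_r(z_j))\ \text{ if $r$ is odd}.$$

An even stage consists of (I3), (I4) with $c=v_r-\theta_r$, and (I2). An odd stage consists of (I2), (I5) with $c=v_r+\theta_r$, and (I3).

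Suppose first that $z_j=\theta_a$, and that exact maxima and minima are used. We claim that after stage $r$ the register holds $\ell_r(\theta_a)$ if $r\le a$, and $v_a$ if $r\ge a$. This is clear for $r=1$. For even $r$, the inductive step follows from

$$\ell_r(\theta_a)=v_r-(\theta_r-\theta_a)\le v_a-G\qquad\text{if }r>a,$$

$$\ell_r(\theta_a)-\ell_{r-1}(\theta_a)=v_r-v_{r-1}+(\theta_a-\theta_r)+(\theta_a-\theta_{r-1})\ge G\qquad\text{if }r\le a.$$

Odd stages are symmetric. In particular, the two arguments at every stage differ by at least $G$.

For such arguments, smax and smin are within $\ln(1+e^{-G})\le e^{-G}$ of max and min. Both functions are also 1–Lipschitz in the maximum norm. The error $E_r$ of the actual program after stage $r$ therefore satisfies $E_1\le\eta$ and $E_r\le\max(E_{r-1},\eta)+e^{-G}$. $\square$

The last lemma combines these programs and removes the error.

**Lemma A.4** *Let $0<\delta\le1/2$. Suppose that the vectors $x^a=\mathrm{in}(P_a)$ and $\zeta^a\in\mathbb R^n$ satisfy $\|x^a-x^{a'}\|\ge\delta$ and $\delta\le\|\zeta^a-\zeta^{a'}\|\le1/\delta$ for $a\ne a'$. Then some sequence of $O(mn+\log(1/\delta))$ pieces of binary evidence revises each $P_a$ to a distribution whose vector $\mathrm{out}$ is exactly $\zeta^a$.*

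*Proof.* Let $G=\ln4m$, so that $me^{-G}=1/4$. Apply Lemma A.2 to the points $\zeta^a$ with $\Lambda=2(G+4)/\delta$. This gives a map $S$ of length $L_0=O(n\log2m+\log(1/\delta))$. Put $v^a=S\zeta^a$. Averaging the two inequalities of that lemma gives

$$|v^a_1-v^{a'}_1|\ge|v^a_i-v^{a'}_i|+G+4\qquad(a\ne a',\ i\ne1).$$

Let $B$ be the cube of tuples $u=(u^1,\dots,u^m)$ with $\|u^a-v^a\|\le1$ for all $a$. Throughout $B$, the numbers $u_1^a$ have the same order, and

$$|u^a_1-u^{a'}_1|\ge|u^a_i-u^{a'}_i|+G\qquad(a\ne a',\ i\ne1).\tag{A.1}$$

Let $M=2^{L_0}/\delta+2+G$. Apply Lemma A.2 to the points $x^a$, with $\Lambda=M/\delta$ and with register 2 in the leading role. This gives a map $S'$, also of length $O(n\log2m+\log(1/\delta))$. Since an addition at most doubles the norm, the keys $\theta_a=(S'x^a)_2$ satisfy

$$|\theta_a-\theta_{a'}|\ge M\ge|u_1^a-u_1^{a'}|+G\qquad(a\ne a',\ u\in B).\tag{A.2}$$

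For $u\in B$, consider the following program.

1. Apply $S'$.
2. Write the values $u_1^a$ into register 1, using the keys $\theta_a$ in register 2.
3. For $i=2,\dots,n$, write the values $u_i^a$ into register $i$, using the keys $u_1^a$ in register 1.
4. Apply $S^{-1}$.

Steps 2 and 3 use Lemma A.3 with the keys sorted, which Inequalities A.2 and A.1 permit. On input $x^a$, step 2 has error at most $1/4$, and so step 3 has error at most $1/2$. The registers are thus within $1/2$ of $u^a$ before step 4. The program has length $O(mn+\log(1/\delta))$. Only its constants depend on $u$, and they do so continuously.

Run this program by Lemma A.1, and let $\Phi(u)^a$ be $S$ applied to the vector $\mathrm{out}$ of the final belief of agent $a$. For a small enough fixed $\varepsilon$, the map $\Phi$ is continuous and satisfies $\|\Phi(u)-u\|\le1$ on $B$. Hence $u\mapsto v+u-\Phi(u)$ is a continuous map of $B$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi(u)=v$. Since $S$ is invertible, the evidence for this $u$ produces exactly the vectors $\zeta^a$. $\square$

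We can now prove Theorem 4.1.

*Necessity.* Any cell of the last partition serves as $\beta$. Let $\alpha$ be a cell of the first partition. Two priors that agree given $\alpha$ and given $\overline\alpha$ agree given every cell of that partition. They become equal after the first piece, and remain equal.

*Sufficiency for distinct targets.* Complementing $\alpha$ and $\beta$ if necessary, assume that neither contains $w_*$. Apply $[\alpha:1]$. By condition 2, the resulting beliefs are distinct. Each such belief $P$ satisfies

$$P(w)=\frac{P(w\mid\overline{w_*})}{2P(\alpha\mid\overline{w_*})}\qquad(w\ne w_*),\tag{A.3}$$

so their vectors $\mathrm{in}$ are also distinct.

Let $q$ be the common value of $Q_a(\beta)$, and let $s=\frac12\min_aQ_a(w_*)$. Define

$$\lambda_a=\frac{s}{Q_a(w_*\mid\overline\beta)}\in[s,1/2],\qquad R_a=(1-\lambda_a)\,Q_a(\cdot\mid\beta)+\lambda_a\,Q_a(\cdot\mid\overline\beta).$$

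Then $R_a(w_*)=s$ for all $a$, and $[\beta:q/(1-q)]$ revises $R_a$ to $Q_a$. It follows that the $R_a$ are distinct, and so are the vectors $\zeta^a=\mathrm{out}(R_a)$.

Lemma A.4, with a small enough $\delta$, brings each agent $a$ to a belief that agrees with $R_a$ given $\overline{w_*}$. The evidence $[\{w_*\}:s/(1-s)]$ then produces $R_a$, and $[\beta:q/(1-q)]$ produces $Q_a$.

*Sufficiency in general.* Apply $[\alpha:1]$, and identify agents whose beliefs are now equal. By condition 2, they have equal targets. The remaining beliefs are distinct and agree on the probability of a proper event, so they satisfy condition 2 for any targets. It is enough to show that any two such agents, say 1 and 2, can be merged while no others are. We can then repeat this until the targets are distinct.

Choose events $\sigma,\tau$ such that $\sigma\cap\tau$, $\sigma\cap\overline\tau$, $\overline\sigma\cap\tau$ and $\overline\sigma\cap\overline\tau$ are nonempty. Let $T_a$ be uniform within each of these four sets, with total probabilities

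$$T_1:\ \Bigl(\frac16,\frac13,\frac16,\frac13\Bigr),\qquad T_a:\ \Bigl(\frac1{2a},\frac{a-1}{2a},\frac14,\frac14\Bigr)\quad(a\ge2).$$

These distributions are distinct and agree on the probability of $\sigma$, so we can steer the agents to them. Now apply $[\tau:1]$. This merges $T_1$ and $T_2$. It merges no other pair, since it preserves $T_a(\sigma\mid\tau)$, which is $2/(a+2)$ for $a\ge2$. The new beliefs agree on the probability of $\tau$, so the step can be repeated. $\square$

**Proof of Theorem 4.2** The construction for distinct targets uses three pieces of evidence besides those of Lemma A.4. We show that this lemma applies with $\delta=2^{-4b-4}$. Note that $N\le2^b$.

Let $P,P'$ be the beliefs of two agents after $[\alpha:1]$, and let $\rho=\|\mathrm{in}(P)-\mathrm{in}(P')\|$. Given $\overline{w_*}$, their probabilities for each of $w_1,\dots,w_n$ differ by at most $\rho$. So their conditional probabilities for any event differ by at most $N\rho$.

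The denominator in Equation A.3 is at least 1. That equation therefore gives $|P(w)-P'(w)|\le3N\rho$ for $w\ne w_*$, and hence $|P(w)-P'(w)|\le3N^2\rho$ for all $w$. All these probabilities are at least $2^{-b-1}$, so

$$2^{-b}\le D(P,P')\le2\cdot2^{b+1}\cdot3N^2\rho\le12\cdot2^{3b}\rho.$$

Thus $\rho\ge\delta$.

For the targets, Theorem 2.1 gives $D(R_a,R_{a'})\ge D(Q_a,Q_{a'})/2\ge2^{-b-1}$. Since $R_a(w_*)=R_{a'}(w_*)$, the ratio at $w_*$ lies between the extreme ratios at the other worlds. Hence $D(R_a,R_{a'})\le2\|\zeta^a-\zeta^{a'}\|$, and so $\|\zeta^a-\zeta^{a'}\|\ge\delta$.

Finally, $R_a(w)\ge sQ_a(w)\ge2^{-2b-1}$ for all $w$. Therefore $\|\zeta^a-\zeta^{a'}\|\le4b+2\le1/\delta$. $\square$

**Proof of Theorem 4.3** The tuples of targets that agree on the probability of $\beta$ form an open subset of an affine space of dimension $m(N-2)+1$. For a fixed list of $t$ events, the tuple of final beliefs is a smooth function of the $t$ odds. Its image has Hausdorff dimension at most $t$, and so meets that space in a null set when $t\le m(N-2)$. There are finitely many such lists. The second claim follows from Theorem 2.1. $\square$

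**Proof of Theorem 4.4** *Four worlds.* Let $d=D(P,P')$, and join the two priors by the path $P_\tau\propto P^{1-\tau}(P')^\tau$, for $0\le\tau\le1$. Revise the whole path. At any stage, let $f(w)$ be the derivative in $\tau$ of the logarithm of the current probability of $w$. The function $f$ has mean zero under the current distribution, and initially $\max f-\min f=d$. A piece of evidence subtracts from $f$ its conditional mean on each cell.

Put $\|f\|_1=\sum_w|f(w)|$. After the first piece, a cell with one, two or three worlds contributes at most $0$, $d$ or $2d$ to this sum, respectively. So $\|f\|_1\le2d$. From then on no world has probability above $1/2$, and we claim that $\|f\|_1$ cannot increase. Number the worlds so that the next partition has one of the following forms.

- The cells are $\{1,2\}$ and $\{3,4\}$. The new norm is $|f(1)-f(2)|+|f(3)-f(4)|\le\|f\|_1$.
- The cells are $\{1,2,3\}$ and $\{4\}$. Let $p\le1/2$ be the probability of world 4. The mean of $f$ on the first cell is $\mu=-pf(4)/(1-p)$, so $|\mu|\le|f(4)|$. We may assume that $f(1)\le\mu\le f(2)$. The new norm is then $f(2)-f(1)+|f(3)-\mu|\le\|f\|_1$.

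At the end we thus have $\max f-\min f\le\|f\|_1\le2d$ for every $\tau$. Integrating over $\tau$ bounds the final distance by $2d$.

*Five or more worlds.* We first imitate one piece $[\gamma:\kappa]$ on the worlds other than $w$. Let $\gamma'$ be the complement of $\gamma$ among those worlds, and let $(x,y,z)$ be unnormalized weights of $\gamma$, $\gamma'$ and $\{w\}$. Even–odds evidence on one of these three events replaces its weight by the sum of the other two. We call this linear map a *move*. Moves do not change the conditional distribution within any of the three events.

After $k$ pairs of moves on the second and third weights, the triple is

$$\bigl(x,\ z+(2k-1)x,\ z+2kx\bigr).$$

Up to scale, this tends to $(0,1,1)$ for every agent as $k\to\infty$.

Next, let $u,v$ be coprime positive integers with $u$ even and $v$ odd. We show by Euclid's algorithm that some sequence of moves takes $(0,1,1)$ to $(u,v,u+v)$. Consider triples of nonnegative integers with greatest common divisor 1, with parities (even, odd, odd), and with one entry equal to the sum of the other two. If no entry is zero, replace the largest by the absolute difference of the other two. This preserves the three properties, lowers the total, and is undone by a move. The process ends at a triple with a zero entry, which must be $(0,1,1)$.

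Apply these moves after the $k$ pairs. By continuity, the odds of $\gamma$ against $\gamma'$ tend to $u/v$ for every agent as $k\to\infty$. Such fractions are dense in $(0,\infty)$. So for any $\eta'>0$, we can bring each agent's belief given $\overline w$ within distance $\eta'$ of its exact revision by $[\gamma:\kappa]$.

By Theorem 4.1, the conditional priors can be steered to the $Q_a$ by some number $t$ of binary pieces. Imitate these in turn. By Theorem 2.1 and the triangle inequality, the final error is at most $2^t\eta'$, which is below $\eta$ for small $\eta'$.

Finally, given two distinct priors, choose $w$ so that they remain distinct given $\overline w$. By Theorem 4.1, these two conditionals can be steered to any targets that agree on the probability of one world, and such targets can be arbitrarily far apart. The distance between the full beliefs is at least the distance between their conditionals. $\square$

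**Proof of Theorem 4.5** Represent $P$ by $\ln P$ in the space $V=\mathbb R^N/\mathbb R\mathbf 1$. Let $\omega$ be a volume form on $V$ for which the image of $\mathbb Z^N$ has covolume 1.

For a proper event $\gamma$, take the log–ratio of its two reference worlds, followed by the $\gamma$–coordinates. This is a coordinate system on $V$ that identifies the image of $\mathbb Z^N$ with $\mathbb Z^{N-1}$, and in which the indicator $\mathbf 1_\gamma$ is the first basis vector. Hence the determinant of the $\gamma$–coordinates of vectors $f_1,\dots,f_{N-2}$ is $\pm\omega(\mathbf 1_\gamma,f_1,\dots,f_{N-2})$.

The derivative of the log–odds of $\alpha$ at $P$ is the linear form

$$\varphi(f)=\mathbb E_P[f\mid\alpha]-\mathbb E_P[f\mid\overline\alpha].$$

The distributions with fixed $P(\alpha)$ therefore have tangent space $\ker\varphi$. Let $f_1,\dots,f_{N-2}$ be a basis of this space. Revision by $[\beta:\kappa]$ does not change the $\beta$–coordinates, so the absolute Jacobian determinant is

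$$\left|\frac{\omega(\mathbf 1_\beta,f_1,\dots,f_{N-2})}{\omega(\mathbf 1_\alpha,f_1,\dots,f_{N-2})}\right|.$$

Since $\varphi(\mathbf 1_\alpha)=1$, the vector $\mathbf 1_\beta-\varphi(\mathbf 1_\beta)\mathbf 1_\alpha$ lies in $\ker\varphi$. The ratio thus equals $|\varphi(\mathbf 1_\beta)|=|P(\beta\mid\alpha)-P(\beta\mid\overline\alpha)|$. $\square$

**Proof of Corollary 5.1** Evidence about $X$ revises the marginal of $X$ by Jeffrey's rule, so we may take its four values as the worlds. Choose one value where the ratio of the marginals is largest and one where it is smallest, and let $\alpha$ consist of a third value. After $[\alpha:1]$, the distance is still at least $2^{-b}$.

List $x$ first, put $s=2^{-b-1}$, and take the targets

$$\Bigl(p,\ s,\ \tfrac13(1-p-s),\ \tfrac23(1-p-s)\Bigr),\qquad\Bigl(p',\ s,\ \tfrac23(1-p'-s),\ \tfrac13(1-p'-s)\Bigr).$$

They agree on the second value, are at distance at least $\ln4$, and have all entries at least $2^{-b-3}$. Theorem 4.2 applies with $m=2$, $N=4$, and $b+3$ in place of $b$. $\square$
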